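# How many Fourier samples have to depend on the data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider real linear combinations of at most $N$ arbitrary translates of a known function $\Phi$ on $\mathbb R^d$ whose Fourier transform has no zeros near the origin. We show that every such function is determined by $\lceil (d+1)N/2\rceil+d$ predetermined Fourier samples and one further sample, whose position depends on their values. Almost every choice of the predetermined points near the origin works for all functions simultaneously. No deterministic method can succeed with fewer than $(d+1)N/2$ samples, even if all of them are chosen adaptively. Without the adaptive sample, and without a bound on the shifts, the threshold for almost every choice of points is exactly $(d+1)N$. The results concern uniqueness for exact data. The main tool is Ax's theorem on the exponential function.

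**Key words.** sparse Fourier reconstruction, adaptive sampling, multivariate exponential sums, Ax–Schanuel theorem

**AMS Subject classifications.** 42B10, 41A63, 94A12, 94A20, 11J81

## 1 Introduction

Let $\Phi\in L^1(\mathbb R^d)$ be a known real function with $\widehat\Phi(\omega)\ne0$ on a ball $B=\{\omega:\|\omega\|_2<T\}$. We denote by $\mathcal F_N$ the set of all functions

$$f(x)=\sum_{j=1}^N c_j\,\Phi(x-v_j),\qquad c_j\in\mathbb R,\quad v_j\in\mathbb R^d. \tag{1.1}$$

Such a function has $(d+1)N$ real parameters, and a Fourier sample consists of two real numbers. One may therefore hope to determine $f$ from about $(d+1)N/2$ samples.

For $d=1$ and bounded shifts, Plonka and Wischerhoff [10] achieve this with $N+1$ samples. For $d=2$, positive coefficients and bounded shifts, they use $3N+1$ samples, about twice the number hoped for. Their method has two stages: $2N+1$ sampling points are fixed in advance, and $N$ more are chosen after the first values have been seen. They conjectured that four predetermined lines would also suffice, but this was disproved in [6].

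Cuyt and Lee [5] recover complex exponential sums in $d$ variables from $(d+1)N$ samples if the projected frequencies do not collide, and take further samples adaptively otherwise. On the torus, $\mathcal O(N\log^{d-1}N)$ predetermined Fourier coefficients are always sufficient [7, 11]. For generic measurements there is a general principle that an analytic model with $D$ parameters is identified by $2D+1$ real measurements, see [12] and the recent paper [1]. In particular, the results of Amir et al. [2] imply that $2(d+1)N+1$ generic Fourier samples determine every $f\in\mathcal F_N$. Fewer random measurements suffice if the exceptional null set is allowed to depend on $f$, but this gives no guarantee for the whole class.

Here we ask how small the two stages in the scheme of [10] can be made if every $f\in\mathcal F_N$ is to be determined. We find that they can be made small at the same time:

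$$\lceil (d+1)N/2\rceil+d\ \text{ predetermined samples and one adaptive sample}$$

are sufficient (Theorem 4.3). The coefficients may have either sign, and no bound or separation condition on the shifts is needed. In the plane, this gives $\lceil 3N/2\rceil+3$ samples in place of $3N+1$. In every dimension, the total is within $d+1$ of the optimum over all deterministic adaptive methods (Theorem 4.4). Without the adaptive sample, almost every set of $M$ points determines all of $\mathcal F_N$ if and only if $M\ge(d+1)N$ (Theorem 4.2). For generic points, one adaptive sample thus replaces about half of the predetermined ones.

The main task is to show that the first stage leaves a discrete set of candidates for *every* data vector. A parameter count does not give this. For example, if the terms of (1.1) are arranged symmetrically about the origin, then $\widehat f/\widehat\Phi$ is real, and each sample yields only one equation. We control all such degeneracies by combining Ax's theorem [3] with a count of vertices of Newton polytopes. The comparison of transcendence degrees with rational dimensions is familiar from Zilber's work on exponential sums [13]. In contrast to [10], our sampling points are not equidistant, and we obtain neither an efficient algorithm nor a stability estimate.

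Section 2 collects notation and tools. In Section 3 we bound the number of samples that can remain constant along a curve of parameters. Section 4 contains the reconstruction theorems and the lower bounds.

## 2 Exponential sums and Ax's theorem

With $\widehat f(\omega)=\int f(x)\,\mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm dx$, the function (1.1) satisfies $\widehat f=P\,\widehat\Phi$, where

$$P(\omega)=\sum_{j=1}^N c_j\,\mathrm e^{-\mathrm i\omega\cdot v_j}. \tag{2.1}$$

The functions $f$ and $P$ determine each other, and sampling $\widehat f$ in $B$ is equivalent to sampling $P$.

Let $D_N\subset\mathbb R^{(d+1)N}$ be the open set of parameters $(c,v)$ with non-zero real $c_j$ and pairwise different $v_j$. For $(c,v)\in D_N$ we call (2.1) a *sum of length* $N$. Such a sum is real analytic and not identically zero, so its zeros form a null set.

**Definition 2.1** *The points $\omega_1,\dots,\omega_M\in\mathbb R^d$ are $N$-admissible if their $dM$ coordinates are algebraically independent over $\mathbb Q$, and if every sum of length $g$ with $1\le g\le N$ vanishes at fewer than $(d+1)g/2$ of them.*

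We will see in Theorem 4.1 that almost all tuples are admissible. Three known facts will be used.

**(A)** *Ax's theorem* [3]. Let $\varphi_1,\dots,\varphi_q$, $q\ge1$, be power series in one variable over $\mathbb C$ that have no constant term and are linearly independent over $\mathbb Q$. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\varphi_1,\dots,\varphi_q,\mathrm e^{\varphi_1},\dots,\mathrm e^{\varphi_q})\ge q+1 .$$

**(B)** *Curve selection* [9]. Consider the common zero set of finitely many real analytic functions on an open set. Through each of its non-isolated points there passes a non-constant real analytic curve contained in it.

**(C)** *Semialgebraic sets* [4, Chapter 2]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set has the same dimension as its Zariski closure, and as its image under any semialgebraic map with finite fibres.

## 3 Deformations with constant samples

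Throughout this section, let $M\ge d$, and let the coordinates of $\omega_1,\dots,\omega_M$ be algebraically independent over $\mathbb Q$. In particular, any $d$ of these points form a basis of $\mathbb R^d$.

A *deformation* is a non-constant real analytic curve $s\mapsto(c(s),v(s))\in D_N$, defined near $s=0$, such that

$$\sum_{j=1}^N c_j(s)\,\mathrm e^{-\mathrm i\omega_\ell\cdot v_j(s)}=b_\ell,\qquad \ell=1,\dots,M, \tag{3.1}$$

with constants $b_\ell\in\mathbb C$. It is *pinned* if all $b_\ell$ vanish and $c_1,v_1$ are constant. We put $\eta=1$ for a pinned deformation and $\eta=0$ otherwise. In Subsections 3.1–3.3 we fix a deformation in which at least one shift is not constant.

### 3.1 The basic inequality

All functions of $s$ are regarded as germs at $0$. Let $\xi_j:=v_j-v_j(0)$, and let $\Lambda$ be the $\mathbb Q$-span of the vector-valued functions $\xi_1,\dots,\xi_N$. We put

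$$n:=\dim_{\mathbb Q}\Lambda,\qquad \gamma:=\operatorname{trdeg}_{\mathbb C}\mathbb C(c_1,\dots,c_N).$$

Further, let $r$ be the dimension of the real span of all coordinate functions of all $\xi_j$. Then $1\le n\le N-\eta$, $\gamma\le N-\eta$ and $r\ge1$.

Let $E_0:=\{0\}$ and $E_\ell:=\omega_1\cdot\Lambda+\dots+\omega_\ell\cdot\Lambda$. Inside the field of meromorphic germs, let $K_\ell$ be generated over $\mathbb C$ by $c_1,\dots,c_N$ and all $\mathrm e^{\mathrm i\varphi}$ with $\varphi\in E_\ell$. For $\ell=1,\dots,M$ we define

$$
\begin{aligned}
U_\ell&:=\{\zeta\in\Lambda:\ \omega_\ell\cdot\zeta\in E_{\ell-1}\},\\
q_\ell&:=n-\dim_{\mathbb Q}U_\ell=\dim_{\mathbb Q}E_\ell-\dim_{\mathbb Q}E_{\ell-1},\\
\delta_\ell&:=q_\ell-\operatorname{trdeg}(K_\ell/K_{\ell-1}).
\end{aligned}
$$

Since $M\ge d$, we have $E_M\neq\{0\}$. We apply (A) to a basis of $\mathrm iE_M$. The field occurring in (A) has transcendence degree at most
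$$r+\operatorname{trdeg}_{\mathbb C}K_M=r+\gamma+\sum_\ell(q_\ell-\delta_\ell),$$
while $\dim_{\mathbb Q}E_M=\sum_\ell q_\ell$. Therefore

$$1+\sum_{\ell=1}^M\delta_\ell\le r+\gamma. \tag{3.2}$$

As $r+\gamma\le(d+1)N$, we would be done if $\delta_\ell\ge2$ for all $\ell$. It remains to study the indices for which this may fail.

### 3.2 Degenerate sampling points

Fix $\ell$ and write $q=q_\ell$. The images of the $\xi_j$ in $\Lambda/U_\ell$ generate a free abelian group of rank $q$. Let $\beta_1,\dots,\beta_q\in\Lambda$ represent a basis of this group, so that

$$\xi_j=\sum_{k=1}^q m_{j,k}\beta_k+u_j,\qquad m_j\in\mathbb Z^q,\quad u_j\in U_\ell .$$

The vectors $m_j$ span $\mathbb Q^q$, and $m_1=0$ if $\eta=1$. Put

$$w_k:=\mathrm e^{-\mathrm i\omega_\ell\cdot\beta_k},\qquad \kappa_j:=\mathrm e^{-\mathrm i\omega_\ell\cdot(v_j(0)+u_j)}\in K_{\ell-1}.$$

Let $\mathfrak p\subset K_{\ell-1}[W_1^{\pm1},\dots,W_q^{\pm1}]$ be the prime ideal of all Laurent polynomials vanishing at $w=(w_1,\dots,w_q)$. Since $K_\ell$ is algebraic over $K_{\ell-1}(w)$, this ideal has height $\delta_\ell$. In particular, $\delta_\ell\ge0$. By (3.1), it contains

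$$L(W):=\sum_{j=1}^N c_j\kappa_jW^{m_j}-b_\ell .$$

We call $\ell$ *null* if $L=0$, and *symmetric* if $L\ne0$ and $\delta_\ell=1$. Every other index has $\delta_\ell\ge2$.

Let $I_m:=\{j:m_j=m\}$. We say that the exponent $m$ is *cancelled* if $I_m\neq\emptyset$, $m\notin\operatorname{supp}L$, and either $m\neq0$ or $\eta=1$. In this case

$$\sum_{j\in I_m}c_j\kappa_j=0,\qquad\text{and hence}\qquad |I_m|\ge2. \tag{3.3}$$

The number of cancelled exponents is denoted by $\nu$.

Finally, we call $\ell$ *paired* if the $N$ summands in the $\ell$-th equation (3.1) can be partitioned into pairs, each with sum identically zero. This property does not depend on the ordering of the sampling points.

**Lemma 3.1** *Every paired index is null. A null index satisfies $q_\ell\le N/2-\eta$. If it is not paired, then $q_\ell\le(N-1)/2-\eta$.*

**Proof:** Let $\ell$ be paired. For each pair $\{j,j'\}$, the function $\mathrm e^{-\mathrm i\omega_\ell\cdot(v_j-v_{j'})}=-c_{j'}/c_j$ is real and of modulus one, hence constant. Thus $\omega_\ell\cdot(\xi_j-\xi_{j'})=0$, which gives $m_j=m_{j'}$ and $c_j\kappa_j+c_{j'}\kappa_{j'}=0$. Since also $b_\ell=0$, we get $L=0$.

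Now let $\ell$ be null. There are at least $q$ different non-zero exponents $m_j$, and all of them are cancelled. For $\eta=1$, the exponent $0$ is cancelled as well. Hence $N\ge2\nu\ge2(q+\eta)$. If equality holds, the sets in (3.3) partition $\{1,\dots,N\}$ into pairs. Multiplying (3.3) by $w^m$ then shows that $\ell$ is paired. ■

**Lemma 3.2** *A symmetric index satisfies $q_\ell\le N/2+1-\eta$. If in addition $U_\ell=\{0\}$, then $\gamma\le N-n+1-2\eta$.*

**Proof:** *Step 1: A symmetric factor.* The Laurent polynomial ring is factorial, so the prime ideal $\mathfrak p$ of height one is generated by a single polynomial $\sigma=\sum_{m\in S}\sigma_mW^m$. Its support $S$ has at least two elements.

The conjugation $\bar h(s):=\overline{h(\bar s)}$ preserves $K_{\ell-1}$ and maps $w_k$ to $w_k^{-1}$. Therefore $\sum_m\bar\sigma_mW^{-m}$ also generates $\mathfrak p$. It equals $\theta W^{-p}\sigma$ for some $\theta\in K_{\ell-1}\setminus\{0\}$ and $p\in\mathbb Z^q$, that is, $\bar\sigma_m=\theta\sigma_{p-m}$. Consequently

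$$S=p-S,\qquad \sigma_m\bar\sigma_m=\sigma_{p-m}\bar\sigma_{p-m}\quad(m\in S). \tag{3.4}$$

Let $a\ge1$ be the affine dimension of $S$. After a unimodular change of $\beta_1,\dots,\beta_q$, we may assume that $S$ is parallel to $\mathbb Q^a\times\{0\}$. This subspace is spanned by the vectors $2m-p$, $m\in S$.

*Step 2: Counting terms.* We partition $\operatorname{supp}L$ into non-empty sets $S_1,\dots,S_t$ according to the last $q-a$ coordinates, and write $L=L_1+\dots+L_t$ accordingly. Splitting $L/\sigma$ in the same way shows that $\sigma$ divides each $L_k$.

The Newton polytope of $\sigma$ is centrally symmetric and $a$-dimensional, so it has at least $2a$ vertices. It is a Minkowski summand of the Newton polytope of $L_k$, which therefore also has at least $2a$ vertices. Hence $|\operatorname{supp}L|\ge2at$. On the other hand, the affine dimension of $\operatorname{supp}L$ is at most $a+t-1\le at$. We distinguish three cases.

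- If $\eta=1$, then every element of $\operatorname{supp}L$ is one of the $m_j$, and the $m_j$ span $\mathbb Q^q$ affinely. Thus $N\ge2(\nu+at)$ and $q\le\nu+at$.
- If $\eta=0$ and $0\notin\operatorname{supp}L$, then $N\ge2(\nu+at)$ and $q\le\nu+at+1$.
- If $\eta=0$ and $0\in\operatorname{supp}L$, then $N\ge2(\nu+at)-1$ and $q\le\nu+at$.

In all cases,

$$q\le N/2+1-\eta\qquad\text{and}\qquad q\le\nu+at+1-\eta. \tag{3.5}$$

*Step 3: Conditions on the coefficients.* Let now $U_\ell=\{0\}$. Then $q=n$, and the $\kappa_j$ are constants. For $y\in\mathbb R^N$, let $L_{y,k}$ be the part of $\sum_jy_j\kappa_jW^{m_j}-b_\ell$ with exponents in $S_k$. The linear space

$$H:=\Big\{y\in\mathbb R^N:\ \sum_{j\in I_m}y_j\kappa_j=0\ \text{ for all cancelled } m\Big\}$$

has dimension at most $N-\nu$.

Call a complex Laurent polynomial $\rho$ *balanced* if its support is $S$ and $|\rho_m|=|\rho_{p-m}|$ for all $m\in S$. Let $Y$ be the set of all $y\in H$ such that each $L_{y,k}$ is non-zero and has a balanced divisor. The supports of the corresponding quotients lie in a fixed finite set, so $Y$ is semialgebraic. By (3.4), we have $c(s)\in Y$ for all small real $s\ne0$.

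For $y\in Y$ and $\lambda_1,\dots,\lambda_t\in(0,\infty)^a\times\{1\}^{q-a}$, define $y'\in H$ by

$$y_j':=\lambda_k^{m_j}y_j\ \text{ if } m_j\in S_k,\qquad y'_j:=y_j\ \text{ if } m_j\notin\operatorname{supp}L .$$

Then $L_{y',k}(W)=L_{y,k}(\lambda_kW)$, with componentwise multiplication.

We claim that the semialgebraic map $(y,\lambda_1,\dots,\lambda_t)\mapsto y'$ has finite fibres. Indeed, let $\rho$ be a balanced divisor of $L_{y,k}$. Then $\rho(\lambda_kW)$ is a divisor of $L_{y',k}\ne0$ with support $S$. For given $y'$ there are only finitely many such divisors up to constant factors. The quotient of the moduli of the coefficients of $\rho(\lambda_kW)$ at $m$ and $p-m$ is $\lambda_k^{2m-p}$. By Step 1, these quotients determine $\lambda_k$. Finally, $y'$ and $\lambda_1,\dots,\lambda_t$ determine $y$. This proves the claim.

By (C), we obtain $\dim Y\le N-\nu-at$. If $\eta=1$, then $Y$ is invariant under multiplication by positive numbers. Its intersection with the hyperplane $y_1=c_1\neq0$ then has dimension at most $\dim Y-1$. In both cases, $c(s)$ lies in a real algebraic set of dimension at most $N-\nu-at-\eta$. With (3.5) we conclude that

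$$\gamma\le N-\nu-at-\eta\le N-n+1-2\eta .\qquad ■$$

### 3.3 Linear relations between the shifts

Each index with $U_\ell\ne\{0\}$ imposes a linear relation on the coordinates of the $\xi_j$. The algebraic independence of the sampling points ensures that sufficiently many of these relations are independent.

**Lemma 3.3** *Let $J$ be a set of indices with $U_\ell\neq\{0\}$ for all $\ell\in J$. Then*

$$r+|J|\le dn. \tag{3.6}$$

*If $|J|\ge d$ and $\ell_1<\dots<\ell_d$ are the first $d$ elements of $J$, then*

$$r+|J|\le\sum_{k=1}^d(q_{\ell_k}+1). \tag{3.7}$$

**Proof:** We identify $\Lambda$ with $\mathbb Q^n$ by choosing a basis. Consider the real linear map on $\mathbb R^{d\times n}$ that sends $u\zeta^T$ to the function $u\cdot\zeta$, for $u\in\mathbb R^d$ and $\zeta\in\Lambda$. It has rank $r$, so its kernel $\mathcal R$ has dimension $dn-r$. For every $\zeta\in U_\ell$ there are $\zeta_1,\dots,\zeta_{\ell-1}\in\mathbb Q^n$ with

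$$R(\ell,\zeta):=\omega_\ell\zeta^T-\sum_{\mu<\ell}\omega_\mu\zeta_\mu^T\in\mathcal R .$$

The entries of these matrices are linear forms with rational coefficients in the coordinates of the sampling points. Linear dependence of such matrices is expressed by the vanishing of minors. By algebraic independence, a dependent family therefore remains dependent when the sampling points are replaced by arbitrary vectors.

Suppose that we have an independent family of these matrices, all belonging to indices smaller than $\ell$. Let $0\ne\zeta\in U_\ell$. If $R(\ell,\zeta)$ were in the span of the family, it would remain so after replacing $\omega_\ell$ by any $u\in\mathbb R^d$, because the family does not involve $\omega_\ell$. Subtracting the case $u=0$, we would get $u\cdot\zeta=0$ for all $u$, a contradiction. Hence $R(\ell,\zeta)$ can be added to the family. Running through $J$ in increasing order proves (3.6).

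For (3.7), we start with all matrices $R(\ell_k,\zeta)$, where $k=1,\dots,d$ and $\zeta$ runs through a basis of $U_{\ell_k}$. Replace $\omega_{\ell_k}$ by the $k$-th unit vector and all other sampling points by $0$. Then $R(\ell_k,\zeta)$ has the $k$-th row $\zeta^T$, and all later rows vanish. These matrices are independent, and hence so are the original ones. Adding one matrix for each remaining element of $J$ gives

$$dn-r\ge\sum_{k=1}^d(n-q_{\ell_k})+|J|-d .\qquad ■$$

### 3.4 The number of constant samples

**Theorem 3.4** *Let $M\ge d$, and suppose that there is a deformation in $D_N$ for the points $\omega_1,\dots,\omega_M$. Let $\eta=1$ if it is pinned and $\eta=0$ otherwise. If the points are $(N-\eta)$-admissible, then*

$$2M\le(d+1)(N-2\eta)+2d-1. \tag{3.8}$$

**Proof:** Suppose first that all shifts are constant. For a suitable $s$, the coefficients $c_j(s)-c_j(0)$ define a non-zero sum of length at most $N-\eta$ that vanishes at all $M$ points. Admissibility gives $2M\le(d+1)(N-\eta)-1$, which implies (3.8).

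Otherwise, the results above apply. We order the sampling points so that the paired indices come first. Let $J_0$ be the set of null indices, and let $J_1$ be the set of indices that are null or symmetric.

*Case 1: $U_\ell\ne\{0\}$ for all $\ell\in J_1$.* We have $\sum_\ell\delta_\ell\ge2M-|J_0|-|J_1|$. Thus (3.2) gives

$$2M\le r+|J_0|+|J_1|+N-\eta-1 .$$

Since $\eta\le1$, it suffices to show that

$$r+|J_0|+|J_1|\le d(N+2-2\eta)-1. \tag{3.9}$$

If $|J_0|<d$, then by (3.6) the left-hand side is at most $d(N-\eta)+d-1$, and (3.9) follows.

If $|J_0|\ge d$, let $\ell_1<\dots<\ell_d$ and $\ell'_1<\dots<\ell'_d$ be the first elements of $J_0$ and $J_1$, respectively. We claim that

$$q_{\ell_k}+q_{\ell'_k}\le N-2\eta,\qquad k=1,\dots,d .$$

If $\ell_k$ is paired, then $\ell_k=\ell_k'=k$ by our ordering, and the claim follows from Lemma 3.1. If it is not paired, Lemmas 3.1 and 3.2 bound the sum by
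$$\big((N-1)/2-\eta\big)+\big(N/2+1-\eta\big)=N-2\eta+\tfrac12 .$$
The claim follows because the sum is an integer. Adding the inequalities (3.7) for $J_0$ and $J_1$, we obtain $2r+|J_0|+|J_1|\le d(N+2-2\eta)$. As $r\ge1$, this proves (3.9).

*Case 2: $U_\ell=\{0\}$ for some $\ell\in J_1$.* Let

$$J:=\{\ell:U_\ell\ne\{0\}\},\qquad Z:=J_0\setminus J,\qquad z:=|Z| .$$

All indices outside $J\cup Z$ have $\delta_\ell\ge1$. From (3.2) and (3.6) we get

$$M+1\le dn+\gamma+z. \tag{3.10}$$

If $z=0$, there is a symmetric index with $U_\ell=\{0\}$ and $q_\ell=n$. Lemma 3.2 yields

$$M+1\le(d-1)n+N+1-2\eta\le\tfrac{d+1}2(N-2\eta)+d,$$

and (3.8) follows.

Now let $z\ge1$. For $\ell\in Z$, the non-empty sets $I_m$ are the classes of indices $j$ with equal $\xi_j$. The cancelled classes are those with $\xi_j\ne0$, together with the class $\xi_j=0$ if $\eta=1$. They do not depend on $\ell\in Z$, and their number satisfies $\nu\ge n+\eta$. By (3.3), for each cancelled class $I$ the vector $(c_j(s))_{j\in I}$ lies in

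$$H_I:=\Big\{y\in\mathbb R^I:\ \sum_{j\in I}y_j\,\mathrm e^{-\mathrm i\omega_\ell\cdot v_j(0)}=0\ \text{ for all }\ell\in Z\Big\}.$$

Let $g$ be the smallest number of non-zero entries of a non-zero vector in any of these spaces. Then $g\ge2$ and $\nu g\le N$. Since $\nu\ge1+\eta$, we also have $g\le N-\eta$. Admissibility therefore gives

$$2z\le(d+1)g-1 .$$

Deleting $g-1$ coordinates is injective on $H_I$, so $\dim H_I\le|I|-(g-1)$. Hence $c(s)$ lies in a linear space of dimension at most $N-\nu(g-1)$. For $\eta=1$, the condition $y_1=c_1\neq 0$ lowers the dimension by one more. Thus $\gamma\le N-\nu(g-1)-\eta$, and (3.10) becomes

$$M+1\le z+(d+1)(1-\eta)+(d+1)(\nu-1)+(N-\nu g).$$

We use $\nu-1\le(\nu-1)g/2$ and $N-\nu g\le\frac{d+1}2(N-\nu g)$ to find

$$M+1\le z+(d+1)(1-\eta)+\tfrac{d+1}2(N-g)\le\tfrac{d+1}2(N-2\eta)+d+\tfrac12 .$$

This is (3.8). ■

## 4 Reconstruction of non-uniform translates

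### 4.1 Predetermined samples

The pinned case of Theorem 3.4 requires only $(N-1)$-admissibility. This allows us to establish admissibility by induction.

**Theorem 4.1** *For all $M,N\ge1$, almost every tuple $(\omega_1,\dots,\omega_M)\in(\mathbb R^d)^M$ is $N$-admissible.*

**Proof:** The coordinates of almost every tuple are algebraically independent, and a sum of length one has no zeros. This settles $N=1$.

Let $N\ge2$, and assume the assertion for $N-1$ and all $M$. Put $z:=\lceil(d+1)N/2\rceil$. It suffices to show that the set $A$ of all $z$-tuples on which some sum of length $N$ vanishes is a null set. As a projection of a $\sigma$-compact set, $A$ is measurable.

Fix an $(N-1)$-admissible tuple $(\omega_1,\dots,\omega_{z-1})$. Multiplying a sum by $c_1^{-1}\mathrm e^{\mathrm i\omega\cdot v_1}$ does not change its zeros. We may therefore restrict ourselves to the set

$$X:=\{(c,v)\in D_N:\ c_1=1,\ v_1=0,\ P(\omega_1)=\dots=P(\omega_{z-1})=0\}.$$

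By (B), a non-isolated point of $X$ would give a pinned deformation. Since $z-1\ge d$, Theorem 3.4 would then imply $2(z-1)\le(d+1)N-3$, contrary to the choice of $z$.

Hence $X$ is discrete and thus countable. The zeros of the corresponding sums form a null set, which contains every $\omega_z$ with $(\omega_1,\dots,\omega_z)\in A$. By the induction hypothesis and Fubini's theorem, $A$ is a null set. ■

**Theorem 4.2** *For almost every $(\omega_1,\dots,\omega_M)\in B^M$, the samples $\widehat f(\omega_1),\dots,\widehat f(\omega_M)$ determine all $f\in\mathcal F_N$ uniquely if and only if $M\ge(d+1)N$. Here the shifts range over all of $\mathbb R^d$. The same equivalence holds for the subclass with positive coefficients.*

**Proof:** By Theorem 4.1, we may assume that the points are $2N$-admissible. The difference of two distinct sums (2.1) has length at most $2N$, so it vanishes at fewer than $(d+1)N$ of the points. This proves sufficiency.

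Now let $M<(d+1)N$. For $\theta\in\mathbb R^{M\times N}$ consider

$$G_\theta(c,u):=\Big(\sum_{j=1}^Nc_j\sin(\theta_{\ell,j}+\omega_\ell\cdot u_j)\Big)_{\ell=1}^M,\qquad c\in\mathbb R^N,\quad u\in(\mathbb R^d)^N .$$

The $N\times N$ matrix with entries $\varepsilon_{k,j}=1$ for $j\ge k$ and $\varepsilon_{k,j}=-1$ for $j<k$ is invertible. We choose the rows $\ell\le M$ of $\theta$ as follows.

- For $(k-1)d<\ell\le kd$ with $1\le k\le N$, take $\theta_{\ell,j}\in\{0,\pi\}$ with $\cos\theta_{\ell,j}=\varepsilon_{k,j}$.
- For $\ell=dN+k$ with $1\le k\le N-1$, take $\theta_{\ell,k}=\pi/2$, $\theta_{\ell,N}=-\pi/2$, and $\theta_{\ell,j}=0$ otherwise.

Then $G_\theta$ vanishes at $c=(1,\dots,1)$, $u=0$. Consider its Jacobian at this point. The rows of the first kind have vanishing $c$-part and linearly independent $u$-parts $(\varepsilon_{k,j}\omega_\ell)_{j=1}^N$. The rows of the second kind have linearly independent $c$-parts. Thus the Jacobian has rank $M$. By the implicit function theorem, for every $\theta'$ close to $\theta$ the map $G_{\theta'}$ has a zero with $c_j>0$ and $\|u_j\|_2<1$ for all $j$.

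The vectors $\omega_\ell$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are arbitrarily large $x_j\in\mathbb R^d$ for which $(\omega_\ell\cdot x_j)_\ell$ is as close as we wish to $(\theta_{\ell,j})_\ell$ modulo $2\pi$. We choose them with $\|x_1\|_2>2$ and $\|x_{j+1}\|_2>\|x_j\|_2+2$. We obtain $c_j>0$ and $v_j:=x_j+u_j$ such that the $2N$ points $\pm v_j$ are different and

$$\sum_{j=1}^Nc_j\sin(\omega_\ell\cdot v_j)=0,\qquad\ell=1,\dots,M. \tag{4.1}$$

Hence the different functions $\sum_jc_j\Phi(\cdot-v_j)$ and $\sum_jc_j\Phi(\cdot+v_j)$ have the same samples. ■

### 4.2 One adaptive sample

We now come to the main result.

**Theorem 4.3** *Let $\Phi\in L^1(\mathbb R^d)$ be real with $\widehat\Phi\ne0$ on $B$, and let*

$$M\ge\frac{(d+1)N}{2}+d .$$

*Then every $N$-admissible tuple, and hence almost every tuple, $(\omega_1,\dots,\omega_M)\in B^M$ has the following properties.*

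1. *For every $y\in\mathbb C^M$, the set*
$$\mathcal C(y):=\{f\in\mathcal F_N:\ \widehat f(\omega_\ell)=y_\ell,\ \ell=1,\dots,M\}$$
*is at most countable. For each $R>0$, the number of its elements with all $\|v_j\|_2\le R$ is finite and bounded independently of $y$.*
2. *For every $y\in\mathbb C^M$ there is a null set $\mathcal N(y)\subset B$ such that $f\mapsto\widehat f(\omega)$ is injective on $\mathcal C(y)$ for each $\omega\in B\setminus\mathcal N(y)$.*

*Thus every $f\in\mathcal F_N$ is uniquely determined by the $M$ predetermined samples and one further sample, whose position depends only on their values.*

**Proof:** Put $b_\ell:=y_\ell/\widehat\Phi(\omega_\ell)$. For $1\le N'\le N$ let

$$X_{N'}(b):=\{(c,v)\in D_{N'}:\ P(\omega_\ell)=b_\ell,\ \ell=1,\dots,M\}.$$

By (B), a non-isolated point of this set would give a deformation. Theorem 3.4 would then imply $2M\le(d+1)N+2d-1$, contrary to the assumption. So each $X_{N'}(b)$ is discrete. Every non-zero element of $\mathcal C(y)$ has parameters in one of these sets. Hence $\mathcal C(y)$ is at most countable.

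Under the restriction $\|v_j\|_2\le R$, the sets $X_{N'}(b)$ are defined by polynomials and by the functions $\sin$ and $\cos$ on a compact interval. They form a definable family, with parameter $b$, in the o-minimal structure $\mathbb R_{\rm an}$. The number of connected components in such a family is uniformly bounded [8]. Since the sets are discrete, the first assertion follows.

For two different functions $f_1,f_2\in\mathcal C(y)$, the set $\{\omega\in B:\widehat f_1(\omega)=\widehat f_2(\omega)\}$ consists of zeros of a non-zero exponential sum, so it is a null set. We take $\mathcal N(y)$ to be the union of these countably many sets. ■

More adaptivity can save at most $d+1$ samples. To make this precise, we allow a *deterministic method* to choose each sampling point in $\mathbb R^d$ as an arbitrary function of the previously observed values.

**Theorem 4.4** *Let $V\subset\mathbb R^d$ be non-empty and open. Suppose that a deterministic method identifies every function (1.1) with positive coefficients and shifts in $V$ from at most $M$ Fourier samples. Then $M\ge(d+1)N/2$.*

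**Proof:** We may assume that exactly $M$ samples are always taken. Choose $N$ disjoint open balls in $V$. Let $X_0$ be the set of parameters with $c_j>0$ and with $v_j$ in the $j$-th ball. Different points of $X_0$ give different functions.

We construct non-empty smooth submanifolds $X_0\supset X_1\supset\dots\supset X_M$ such that $\dim X_k\ge(d+1)N-2k$, and such that the first $k$ sampling points and values are constant on $X_k$.

Given $X_k$, the method chooses the same point $\omega_{k+1}$ for all parameters in $X_k$. The value $\widehat f(\omega_{k+1})$ defines a smooth map $X_k\to\mathbb R^2$. Near a point where its rank is maximal, the rank is constant and at most two. We take $X_{k+1}$ to be the local level set through this point.

If $2M<(d+1)N$, then $X_M$ has positive dimension, and the method cannot distinguish the corresponding functions. ■

**Remarks 4.5**

1. By Theorems 4.3 and 4.4, the smallest number of samples with which a deterministic method identifies all of $\mathcal F_N$ lies between $\lceil(d+1)N/2\rceil$ and $\lceil(d+1)N/2\rceil+d+1$. The same bounds hold for positive coefficients and shifts in a ball, as considered in [10]. We have not determined the exact value within this range.

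2. For even $N$, the bound on $M$ in Theorem 4.3 cannot be lowered by two. Let $M=(d+1)N/2+d-2$. We apply (4.1), with $N/2$ terms, to the first $(d+1)N/2-1$ points. This gives a sum of length $N$ that vanishes at these points. Translating all its shifts along a line orthogonal to the remaining $d-1$ points changes none of the $M$ samples. Hence some set $\mathcal C(y)$ is uncountable.

3. For $d\ge2$ and large $N$, no special choice of predetermined points can replace the adaptive sample, even for bounded shifts. This follows from a standard Borsuk–Ulam argument. Fix radii $0<r_1<\dots<r_N$. For $(y_1,\dots,y_N)$ in the unit sphere of $(\mathbb R^d)^N$, put $c_j=\|y_j\|_2$ and $v_j=r_jy_j/\|y_j\|_2$, omitting the terms with $y_j=0$. The left-hand sides of (4.1) then define a continuous odd map to $\mathbb R^M$. If $M<dN$, it has a zero, which gives two different functions with the same samples.
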